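# THE SLOPE OF PROBABILITY PLOTS OF MULTIPLE DISCRIMINANT RATIOS UNDER NORMAL-THEORY ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

This report takes up a question suggested by the plotting method of Wachter (1976). When the groups do not differ, discriminant ratios plotted against their null quantiles lie near the 45° line. What shapes can the plot take when the groups do differ?

For independent normal errors with a common covariance matrix, we find a rule which every configuration of group means obeys. Put each ratio $L$ on the scale $-\log(1-L)$ used in Wilks' statistic. Then differences among groups can only steepen the plot, in the sense that all spacings between neighbouring roots become, jointly, stochastically larger. The spacings grow again whenever the population roots are enlarged without reducing their successive ratios. These statements are exact in every dimension $p\ge2$, provided both degrees of freedom are at least $p$. They fail in general on the raw scale and on the logit scale.

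A typical use arises when the roots show a large gap and we are tempted to keep the discriminators above it. Wachter warned that such gaps occur even under the null hypothesis. We give a closed-form significance probability for a gap, valid whenever the two population roots in question are tied, whatever their common value and whatever the other roots may be.

\* \* \*

We work in the canonical form of the multivariate analysis of variance, with $p$ variables, $m$ degrees of freedom between groups and $n$ within groups. Put $N=m+n$. A star denotes a transpose. For random vectors, $g\preceq g'$ means that $E\phi(g)\le E\phi(g')$ for every bounded measurable $\phi$ which is nondecreasing in each coordinate. Equivalently, the vectors can be coupled so that $g\le g'$ in every coordinate. The relation is preserved by weak limits (Kamae, Krengel & O'Brien (1977)), and by mollification it suffices to check it for smooth $\phi$ with bounded gradient.

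**Theorem 1:** Suppose

1. $p\ge2$, $m\ge p$ and $n\ge p$.
2. $Z=M+G$ is an $m$ by $p$ matrix, where $M$ is fixed and $G$ has independent standard normal elements.
3. $W$ is an independent $p$ by $p$ Wishart matrix with $n$ degrees of freedom and identity scale.
4. $\omega_1\ge\dots\ge\omega_p\ge0$, the population roots, are the eigenvalues of $M^*M$.
5. $L_1>\dots>L_p$ are the eigenvalues of $(Z^*Z+W)^{-1}Z^*Z$, $y_i=-\log(1-L_i)$, and
$$g(\omega)=(y_1-y_2,\ \dots,\ y_{p-1}-y_p,\ y_p).$$

Then

(a) $g(0)\preceq g(\omega)$ for every $\omega$. If $\omega\ne0$, no coordinate of $g(\omega)$ has its null distribution.

(b) $g(\omega)\preceq g(c_1\omega_1,\dots,c_p\omega_p)$ whenever $c_1\ge\dots\ge c_p\ge1$.

Group sizes need not be equal. By conditioning, the inequality in (a) also covers random group means of any distribution, if they are independent of the errors. In the same way it covers canonical correlations between jointly normal sets of $p$ and $m$ variables.

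Earlier comparisons concern the positions of the roots. After work of Das Gupta, Anderson & Mudholkar (1964), Perlman & Olkin (1980) proved that the roots are stochastically smallest under the null hypothesis, and conjectured that they increase with each $\omega_j$. Matsuda (2026) has proved a strict form of the conjecture, tracing the weak form to Śniady (2002). Since each $y_i$ is a sum of coordinates of $g$, part (a) contains the null comparison of Perlman and Olkin. Part (b) assumes more than Matsuda does and concludes more. Successive ratios of population roots appear in Carter & Srivastava (1977), for the likelihood ratio test of sphericity. For a scalar variable, a quantile plot with slope at least one defines the dispersive order of Lewis & Thompson (1981). We know of no earlier ordering of the spacings of noncentral discriminant ratios.

The difficulty is that moving the group means can push two roots of a particular sample together. We show that the velocities of the roots fall into order once we average over everything except the roots themselves. A zonal expansion splits this average into three independent pieces, two rotations and a triangular matrix. Each piece turns out to preserve order.

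\* \* \*

Call a matrix *ordered* if it is diagonal with nonincreasing entries. Densities of orthogonal matrices are relative to Haar measure, and eigenvectors are given independent random signs. In the three lemmas, off-diagonal expectations vanish by changes of sign. The diagonal expectations are weighted averages of the entries of $D=\operatorname{diag}(d_1,\dots,d_p)$.

The first lemma combines the eigenvector flow of Bourgade & Yau (2017) with the comparison of gaps which Tsai (2016) observed in Dyson's Brownian motion. We claim no novelty for it.

**Lemma 1:** If $A$, $\Lambda$ and $D$ are ordered and $U$ has density proportional to $\exp\operatorname{tr}(AU\Lambda U^*)$, then $E\,U^*DU$ is ordered.

*Proof.* By continuity we may assume that $A$ has distinct entries. Let $S_t$ be a symmetric matrix Brownian motion started at $A$, with variance $t$ off the diagonal and $2t$ on it. Theorem 2.3 of Bourgade & Yau, with time rescaled, states that its eigenvalues $\lambda_1>\dots>\lambda_p$ never meet, and that given their paths the eigenvectors satisfy
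$$du_i=\sum_{l\ne i}\frac{u_l\,d\beta_{il}}{\lambda_i-\lambda_l}-\frac12\sum_{l\ne i}w_{il}\,u_i\,dt,\qquad w_{il}=(\lambda_i-\lambda_l)^{-2}.$$
Here the $\beta_{il}=\beta_{li}$ are independent standard Brownian motions.

Let $f_i(t)$ be the expectation of $u_i^*Du_i$ given the eigenvalue paths. Itô's formula gives $f_i'=\sum_{l\ne i}w_{il}(f_l-f_i)$. Hence $h_i=f_i-f_{i+1}$ satisfies
$$h_i'=\sum_{l\ne i,i+1}(w_{il}-w_{i+1,l})(f_l-f_i)+\text{a multiple of }h_i.$$
For $l<i$ the first factor is positive and the second is $h_l+\dots+h_{i-1}$. For $l>i+1$ the first is negative and the second is $-(h_i+\dots+h_{l-1})$. Thus $h$ solves a linear system whose coefficients are continuous, and nonnegative off the diagonal. It starts nonnegative and so stays nonnegative.

At $t=1/2$ the density of $S_t$ is proportional to $\exp(\operatorname{tr}AS-\operatorname{tr}S^2/2)$. Given that its eigenvalues are $\Lambda$, its eigenvector matrix therefore has the law of $U$. Averaging over paths proves the lemma for almost every $\Lambda$, and continuity proves it for all. ∎

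For a positive definite $S=tt^*$, with $t$ lower triangular with positive diagonal, put $\Delta_s(S)=\prod_jt_{jj}^{2s_j}$. This is the product over $j$ of the $j$th leading minor of $S$ raised to the power $s_j-s_{j+1}$, where $s_{p+1}=0$. For any such triangular $t$ and any positive definite $S'$,
$$\Delta_s(tS't^*)=\Delta_s(tt^*)\,\Delta_s(S').\tag{1}$$
Adding a constant to every $s_j$ multiplies $\Delta_s$ by a power of the determinant, and so does not change the densities in the next two lemmas.

**Lemma 2:** Let $L$ and $D$ be ordered, $L$ positive definite, and $\sigma_j-\sigma_{j+1}\ge1$ for $j<p$. If $Q$ has density proportional to $\Delta_{-\sigma}(QL^{-1}Q^*)$, then $E\,Q^*DQ$ is ordered.

*Proof.* We use induction, the case $p=1$ being trivial. Take $\sigma_p=0$. The density then involves only the leading block $S$ of $QL^{-1}Q^*$ of order $p-1$. Gindikin's gamma integral over positive definite $Y$ of that order reads
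$$\Delta_{-\sigma}(S)=\text{const}\int e^{-\operatorname{tr}SY}\,\Delta_{-\sigma}(Y^{-1})\,(\det Y)^{-p/2}\,dY.$$
Indeed, (1) reduces it to $S=I$. With $Y=uu^*$ and $u$ upper triangular, the integrand then becomes a multiple of $e^{-\operatorname{tr}uu^*}\prod_j u_{jj}^{2\sigma_j+j-p}$. This is integrable because $\sigma_j\ge p-j$.

Regard the integrand as a joint density for $Q$ and $Y$. Write $Y=K\eta K^*$, with $K$ orthogonal and $\eta$ ordered, and write $Q=(K\oplus1)U$. Given $\eta$, the matrices $K$ and $U$ are independent, with densities proportional to
$$\Delta_{-\sigma}(K\eta^{-1}K^*)\qquad\text{and}\qquad\exp\operatorname{tr}\big((\eta\oplus0)\,U(-L^{-1})U^*\big).$$
Let $D=D'\oplus d_p$. By induction $E(K^*D'K\mid\eta)$ is ordered. Its entries are at least $d_p$, so it stays ordered when $d_p$ is appended. Since $-L^{-1}$ is ordered, Lemma 1 applies to $U$ and shows that $E(Q^*DQ\mid\eta)$ is ordered. ∎

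Positive powers of minors need a different argument. A *partition* is a sequence of integers $\kappa_1\ge\dots\ge\kappa_p\ge0$.

**Lemma 3:** Let $\Omega$ and $D$ be ordered, $\Omega$ positive definite, and $\kappa$ a partition. If $H$ has density proportional to $\Delta_\kappa(H\Omega H^*)$, then $E\,HDH^*=\operatorname{diag}(e_1,\dots,e_p)$ is ordered.

*Proof.* For $a\ge0$ define the averaging map $F[v,a](c)=(v+ac)/(1+a)$. Clearing denominators verifies, for $\nu\ge0$, the exchange rule
$$F[v,a+\nu]\circ F[u,a]=F[u',a]\circ F[u+v-u',\,a+\nu],\qquad u'=F[v,\nu](u).\tag{2}$$
It is a form of the Yang–Baxter relation (Yang (1967)). Put $\ell_j=2\kappa_j-j$ and
$$\Phi(\tau,c)=F[e_p,\ell_p-\tau]\circ\dots\circ F[e_1,\ell_1-\tau](c),\qquad\tau\le\ell_p.$$
We prove two statements together by induction on $p$:

(i) $e_1\ge\dots\ge e_p$.

(ii) For each $c\le d_p$, $\Phi(\tau,c)$ is nondecreasing in $\tau$.

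Both are clear for $p=1$. For $p>1$ we may take $\kappa_p=0$, since this only translates $\tau$.

We first reduce to a singular $\Omega$. Let $S$ be Wishart with $p-1$ degrees of freedom and scale $\Omega$. Only minors of order below $p$ enter $\Delta_\kappa$, so (1) gives $E\Delta_\kappa(HSH^*)=\text{const}\cdot\Delta_\kappa(H\Omega H^*)$ for fixed $H$. We may therefore generate $H$ jointly with $S$, using the weight $\Delta_\kappa(HSH^*)$.

Write $S=U(\eta\oplus0)U^*$ with $\eta$ ordered. Given $\eta$, the matrices $U$ and $HU$ are independent. The first has the law in Lemma 1 with $A=-\Omega^{-1}/2$. The second has the law in the present lemma with $\eta\oplus0$ in place of $\Omega$. Averaging over $U$ replaces $D$ by an ordered matrix whose last entry is at least $d_p$. Statements (i) and (ii) survive averaging over $\eta$, because $\Phi$ is affine in $e$. So it suffices to treat $\Omega=\eta\oplus0$.

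In that case we obtain $H$ by orthonormalizing the rows of a $p-1$ by $p$ standard normal matrix $(Z_1,z)$, weighted by $\Delta_\kappa(Z_1\eta Z_1^*)$, and appending a last row with random sign. Write $Z_1=bK$, with $b$ lower triangular and $K$ orthogonal. By Bartlett's decomposition and (1), $K$, $z$ and the elements of $b$ are independent. The vector $z$ and the elements of $b$ below the diagonal are standard normal, and $b_{jj}^2$ is chi-squared on $\nu_j=\ell_j-\ell_p$ degrees of freedom. The induction hypothesis applies to $K$ and the leading block of $D$. Call the resulting quantities $e'$ and $\Phi'$.

Let $w=b^{-1}z$ and $r_j=(-w_1,\dots,-w_j,0,\dots,0,1)^*$. Within the coordinates $1,\dots,j,p$, the first $j$ rows of $(b,z)$ span the orthogonal complement of $r_j$. Averaging first over $K$, we obtain
$$e_1+\dots+e_j=e'_1+\dots+e'_j+d_p-u_j,\qquad u_j=E\,\frac{r_j^*\operatorname{diag}(e',d_p)\,r_j}{|r_j|^2}.$$
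Given the earlier rows, $b_{jj}w_j=z_j-\sum_{i<j}b_{ji}w_i$ is centred normal with variance $|r_{j-1}|^2$. Hence $w_j^2/|r_j|^2$ is independent of those rows and has mean $1/(1+\nu_j)$. It follows that, for $j<p$,
$$u_0=d_p,\qquad u_j=F[e'_j,\nu_j](u_{j-1}),\qquad e_j=e'_j+u_{j-1}-u_j,\qquad e_p=u_{p-1}.$$

Applying (2) $p-1$ times now gives
$$\Phi(\tau,c)=\Phi'\big(\tau,\ F[d_p,\ell_p-\tau](c)\big).$$
For $c\le d_p$ the second argument is nondecreasing in $\tau$ and at most $d_p$. On that range $\Phi'$ is nondecreasing in both arguments. This proves (ii).

Statement (ii) for $\Phi'$ also gives
$$u_{p-1}=\Phi'(\ell_p,d_p)\le\Phi'(\ell_{p-1},d_p)=e'_{p-1}.$$
Whenever $u_j\le e'_j$, the recursion forces $u_{j-1}\le u_j$, and hence $u_{j-1}\le e'_{j-1}$ if $j>1$. Working backward, we find that all the $\delta_j=u_j-u_{j-1}$ are nonnegative. The recursion may be written
$$e'_j-u_j=\nu_j\delta_j,\qquad e_j-u_j=(\nu_j-1)\delta_j,$$
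and, for $j<p-1$,
$$e'_{j+1}-u_j=(\nu_{j+1}+1)\delta_{j+1},\qquad e_{j+1}-u_j=\nu_{j+1}\delta_{j+1}.$$
We know that $e'_{j+1}\le e'_j$. Also $\nu_{j+1}/(\nu_{j+1}+1)\le(\nu_j-1)/\nu_j$, because $\nu_j\ge\nu_{j+1}+1$. Together these give $e_{j+1}\le e_j$. Finally $e_p=u_{p-1}\le e_{p-1}$, because $\nu_{p-1}\ge1$. This proves (i). ∎

\* \* \*

*Proof of Theorem 1.* We begin with (b), assuming $\omega_p>0$. By invariance take $M^*M$ ordered. Put $D=\operatorname{diag}(\log c_j)$, and move the mean along $Me^{sD/2}$ for $0\le s\le1$, holding $G$ and $W$ fixed. At a given $s$, write $M$ for the current mean and $\Omega=M^*M$, which remains ordered. Put $L=\operatorname{diag}(L_i)$ and $R=L^{1/2}$.

*The velocity of the roots.* Diagonalize simultaneously:
$$Z^*Z+W=C^*C,\qquad Z=VRC,\qquad V^*V=I_p.$$
The $i$th column of $C^{-1}$ makes the quotient $\xi^*(Z^*Z+W)\xi/\xi^*W\xi$ stationary, with value $e^{y_i}$ and numerator one. Since $dZ/ds=MD/2$, we have, when the roots are distinct,
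$$dy_i/ds=(PDC^{-1})_{ii},\qquad P=RV^*M.$$

When $M=0$, the matrices $L$, $V$ and $C$ are independent, $V$ is uniform, and $C$ has density proportional to $|\det C|^{N-p}\exp(-\operatorname{tr}C^*C/2)$. To see this, take the polar decomposition of the underlying $N$ by $p$ normal matrix, and then the singular value decomposition of the first $m$ rows of its orthonormal factor. A mean $M$ multiplies the joint density by a constant times $\exp\operatorname{tr}(P^*C)$.

Given $L$ and $V$, integrate by parts in $C_{ik}$, in the manner of Stein. The derivatives of $\log|\det C|$ and of $(C^{-1})_{ki}$ are $(C^{-1})_{ki}$ and $-(C^{-1})_{ki}^2$. With $a=N-p-1\ge1$ we get
$$E\,(C-P)_{ik}(C^{-1})_{ki}=a\,E\,(C^{-1})_{ki}^2.$$
There is no boundary term at $\det C=0$, since $|\det C|^{N-p}C^{-1}$ is locally Lipschitz. Multiplying by $d_k$ and summing gives
$$v_i:=E(dy_i/ds\mid L)=E\big[(CDC^{-1}-a\,C^{*-1}DC^{-1})_{ii}\mid L\big].\tag{3}$$
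We shall show that
$$v_1\ge v_2\ge\dots\ge v_p\ge0.\tag{4}$$

*Three independent pieces.* For a $p$ by $m$ matrix $J$ and uniform $V$, we have $E\exp\operatorname{tr}(JV)={}_0F_1(m/2;JJ^*/4)$. This is a series in the zonal polynomials of $JJ^*$ with positive coefficients (Muirhead (1982), Theorem 7.4.1). The zonal polynomial of $S$ with index $\kappa$ is a positive multiple of the Haar integral $\int\Delta_\kappa(kSk^*)\,dk$ (Faraut & Korányi (1994), Chapter XI). Thus, given $L$ alone, $C$ has its null law weighted by
$$\sum_\kappa\alpha_\kappa\int\Delta_\kappa(kRC\Omega C^*Rk^*)\,dk,\qquad\alpha_\kappa>0.$$

Treat $\kappa$ and $k$ as further random variables, and condition on $\kappa$. Write $kR=tQ$ and $QC=bH$, with $t$ and $b$ lower triangular with positive diagonals and $Q$ and $H$ orthogonal. Before weighting, $k$, $b$ and $H$ are independent, $H$ is uniform, and $bb^*$ is Wishart on $N$ degrees of freedom. By (1) the weight factors as
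$$\Delta_\kappa(tt^*)\,\Delta_\kappa(bb^*)\,\Delta_\kappa(H\Omega H^*).$$
So the three factors of $C=Q^*bH$ remain independent. The factor $H$ has the law in Lemma 3. The elements of $b$ are independent and standard normal below the diagonal, with $b_{jj}^2$ chi-squared on $N-j+1+2\kappa_j$ degrees of freedom.

The factor $Q$ has the law in Lemma 2. This is a standard change of variable in the theory of spherical functions (Helgason (1984), Chapter IV), which we can check directly. Note that $QL^{-1}Q^*=t^{-1}t^{*-1}$. Before weighting, $Q$ is distributed as the orthogonal factor in $Z_0R=b_0Q$, where $Z_0$ is square and standard normal and $b_0$ is lower triangular. The density of $(b_0,Q)$ is proportional to
$$\exp\big(-\tfrac12\operatorname{tr}(b_0t^{-1})(b_0t^{-1})^*\big)\prod_j(b_0)_{jj}^{p-j}.$$
The substitution $b_0=b_1t$ has Jacobian $\prod_j t_{jj}^{p-j+1}$, so $Q$ has density proportional to $\prod_j t_{jj}^{2(p-j)+1}$. After weighting, this becomes $\Delta_{-\sigma}(QL^{-1}Q^*)$ with $\sigma_j=\kappa_j+p-j+\tfrac12$.

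*Averaging the pieces.* The matrix in (3) equals
$$Q^*\big[\,b\,(HDH^*)\,b^{-1}-a\,b^{*-1}(HDH^*)\,b^{-1}\big]Q.$$
By Lemma 3, averaging over $H$ replaces $HDH^*$ by $\operatorname{diag}(e)$, where $e_1\ge\dots\ge e_p\ge0$.

Next average over $b$. The off-diagonal elements of the bracket vanish by changes of sign. The diagonal elements become $f_j=e_j-a\gamma_j$, where $\gamma_j=E\,q_j^*\operatorname{diag}(e)\,q_j\ge0$ and $q_j$ is the $j$th column of $b^{-1}$. With $\epsilon_j$ the $j$th unit vector,
$$q_j=\Big(\epsilon_j-\sum_{l>j}b_{lj}q_l\Big)\Big/b_{jj}.$$
The vectors $q_l$ with $l>j$ are independent of the $j$th column of $b$. Hence
$$(N-j-1+2\kappa_j)\,\gamma_j=e_j+\sum_{l>j}\gamma_l.\tag{5}$$
Subtracting consecutive equations gives
$$(N-j-1+2\kappa_j)(\gamma_j-\gamma_{j+1})=e_j-e_{j+1}-2(\kappa_j-\kappa_{j+1})\gamma_{j+1}\le e_j-e_{j+1}.$$
The coefficient on the left is at least $a$, and $e_j-e_{j+1}\ge0$. So $a(\gamma_j-\gamma_{j+1})\le e_j-e_{j+1}$, that is, $f_j\ge f_{j+1}$. Equation (5) with $j=p$ gives $f_p\ge0$.

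By Lemma 2, $E\,Q^*\operatorname{diag}(f)\,Q$ is ordered and nonnegative. Averaging over $\kappa$ proves (4).

*Integrating along the path.* Each $y_i$ is Lipschitz in $s$, and for each $s$ the roots are almost surely distinct. The derivative is bounded by a constant times $[\operatorname{tr}(C^*C)^{-1}]^{1/2}$. This bound is square integrable when $M=0$, and the likelihood ratios have bounded second moments, so its expectation is bounded along the path. For smooth bounded nondecreasing $\phi$ with bounded gradient, Fubini's theorem and (4) give
$$E\phi(g)\Big|_{s=0}^{s=1}=\int_0^1E\sum_{i=1}^p\partial_i\phi(g)\,(v_i-v_{i+1})\,ds\ \ge\ 0,\qquad v_{p+1}=0.\tag{6}$$
This proves (b) when $\omega_p>0$, and weak limits give the remaining cases. Comparing $\varepsilon\omega$ with $\omega$ and letting $\varepsilon\to0$ gives the inequality in (a).

For the last assertion of (a), follow the path with $D=I$ which ends at $\omega\ne0$. Now $HDH^*=I$, so Lemma 3 is not needed and $\Omega$ may be singular. The partition $(1,0,\dots,0)$ has positive weight. For it, (5) gives $f=(2/N,0,\dots,0)$. The first row of $Q$ is the direction of the first row of $kR$, weighted by its squared length, so $EQ_{1i}^2=L_i/\operatorname{tr}L$. All the inequalities in (4) are therefore strict. Taking $\phi=\arctan g_i$ in (6) completes the proof. ∎

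\* \* \*

The choice of scale matters. Consider the family $(e^{\theta y}-1)/\theta$. It contains Pillai's $L$ at $\theta=-1$, Wilks' $y$ at $\theta=0$, and the Lawley–Hotelling ratio $L/(1-L)$ at $\theta=1$. In this family the comparison of spacings holds for all alternatives exactly when $\theta\ge0$. For such $\theta$ the scale is convex and increasing in $y$, and Theorem 1 raises both the spacings and the positions. For $\theta<0$ the scale is bounded, and every spacing tends to zero when $\omega=(s,\dots,s)$ and $s\to\infty$.

The same alternatives defeat the logit scale whenever $n>p$. Their logit spacings converge to the logarithmic spacings of the eigenvalues of $W^{-1}$. The null logit spacings are those of $BW^{-1}$, where $B=G^*G$. The function $\rho(S)=\operatorname{tr}S/(\det S)^{1/p}$ is nondecreasing in each logarithmic spacing. Averaging over the eigenvectors of $B$ turns $\rho(BW^{-1})$ into $\rho(B)\rho(W^{-1})/p$. Since $\rho(B)>p$ almost surely and $E\rho(W^{-1})$ is finite, the null expectation of $\rho$ is strictly the larger. Stochastic ordering would require the reverse inequality.

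Theorem 1 translates directly into a statement about the plot. Let $X_1>\dots>X_p$ be Wachter's plotting points, which cut his limiting null distribution into $p+1$ parts of equal probability, and put $x_i=-\log(1-X_i)$.

**Corollary:** Under the assumptions of Theorem 1, let $N\to\infty$ with $p/N\to\beta$ and $m/N\to\mu$, where $0<\beta\le\mu$ and $\beta+\mu<1$. Then for each $\varepsilon>0$,
$$\inf_\omega\ \Pr\{\,y_i-y_j\ge x_i-x_j-\varepsilon\ \text{ for all } i<j\,\}\to1.$$

*Proof.* The event is increasing in $g$, so the infimum is attained at $\omega=0$. There the empirical measure of the roots converges in probability to Wachter's law, whose support is a compact interval in $[0,1)$ (Wachter (1980)). Hence, for fixed $\delta>0$, $y_i-x_i\to0$ in probability uniformly over $\delta p\le i\le(1-\delta)p$. Moving $i$ and $j$ to the nearest indices in this range cannot increase $y_i-y_j$. For small $\delta$ it changes $x_i-x_j$ by less than $\varepsilon/2$. ∎

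A long stretch of the plot which is distinctly flatter than 45° on this scale is therefore evidence against the error model. No arrangement of the group means accounts for it.

Part (b) gives a bound in the other direction, and with it a standard for judging gaps.

**Theorem 2:** Suppose

1. The assumptions of Theorem 1 hold.
2. $\omega_i=\dots=\omega_j$ for some $i<j$, the common value and the other population roots being arbitrary.
3. $z_i>\dots>z_j$ are the logarithms of the eigenvalues of the inverse of a Wishart matrix of order $j-i+1$, with identity scale and $n-p+j$ degrees of freedom.

Then
$$(y_i-y_{i+1},\dots,y_{j-1}-y_j)\preceq(z_i-z_{i+1},\dots,z_{j-1}-z_j).$$
The right side is a limit in distribution of the left side within the hypothesis, so the bound cannot be improved. In particular, if $\omega_i=\omega_{i+1}$, the statistic
$$\pi_i=\left(\frac{2\sqrt{(1-L_i)(1-L_{i+1})}}{2-L_i-L_{i+1}}\right)^{n-p+i}$$
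satisfies $\Pr\{\pi_i\le\alpha\}\le\alpha$ for $0<\alpha<1$, and the supremum of this probability over the hypothesis is $\alpha$.

*Proof.* By continuity assume $\omega_p>0$. Multiply the population roots before, within and after the tied block by $s^3$, $s^2$ and $s$ respectively, where $s\ge1$. Call the resulting ordered matrix $\Omega_s$. The tie is preserved, and by Theorem 1(b) the spacings are stochastically enlarged.

As $s\to\infty$, we have $\Omega_s^{-1/2}Z^*Z\,\Omega_s^{-1/2}\to I$. The $y$'s therefore differ by $o(1)$ from the logarithms of the eigenvalues of $\Omega_sW^{-1}$. The number of those eigenvalues exceeding $s^2\omega_i/u$ is the number of negative eigenvalues of $W-u\,\Omega_s/(s^2\omega_i)$.

Partition this matrix into the three blocks. The first diagonal block tends to $-\infty$, and the third tends to $W_{33}$. Taking Schur complements shows that, for all but finitely many $u>0$, the count tends to $i-1$ plus the number of eigenvalues of
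$$W_{22}-W_{23}W_{33}^{-1}W_{32}$$
below $u$. This last matrix is Wishart with identity scale on $n-(p-j)$ degrees of freedom, which proves the bound and its sharpness.

For order two and $\nu$ degrees of freedom, the trace $T$ and determinant $\Delta$ of such a matrix have density proportional to $\Delta^{(\nu-3)/2}e^{-T/2}$ on $0<\Delta<T^2/4$. Thus $(2\sqrt\Delta/T)^{\nu-1}$ is uniform. Here $\nu-1=n-p+i$ and $2\sqrt\Delta/T=\operatorname{sech}((z_i-z_{i+1})/2)$. The statistic $\pi_i$ is the same decreasing function of $y_i-y_{i+1}$. ∎

Theorem 2 also shows why (b) needs ordered multipliers. With $p=2$, the spacing tends to infinity along $\omega=(s,1)$, but it stays stochastically bounded along the larger $\omega=(s,s)$.

\* \* \*

We illustrate with the talker identification data reported by Wachter (1976), for which $p=19$, $m=171$ and $n=516$. Figure 1 repeats his roots and plotting points. It adds the height of each point above the 45° line on the Wilks scale, and the significance probability of the gap below each root.

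**Figure 1**

| $i$ | $L_i$ | $X_i$ | $y_i-x_i$ | $\pi_i$ |
|---|---|---|---|---|
| 1 | .949 | .369 | 2.52 | $2\times10^{-10}$ |
| 2 | .907 | .349 | 1.95 | .78 |
| 3 | .901 | .331 | 1.91 | .004 |
| 4 | .867 | .317 | 1.64 | .18 |
| 5 | .843 | .301 | 1.49 | .48 |
| 6 | .825 | .289 | 1.40 | .79 |
| 7 | .814 | .278 | 1.36 | .81 |
| 8 | .803 | .265 | 1.32 | .52 |
| 9 | .782 | .252 | 1.23 | .40 |
| 10 | .754 | .241 | 1.13 | .39 |
| 11 | .722 | .229 | 1.02 | .89 |
| 12 | .710 | .219 | .99 | .46 |
| 13 | .676 | .207 | .90 | .85 |
| 14 | .659 | .198 | .86 | .47 |
| 15 | .620 | .185 | .76 | .16 |
| 16 | .550 | .175 | .61 | .20 |
| 17 | .473 | .162 | .46 | .65 |
| 18 | .428 | .151 | .39 | .89 |
| 19 | .403 | .138 | .37 | |

Heights and Gap Probabilities for the Talker Data, Computed from the Published Three-Figure Roots.

The heights decrease at every step, so every chord of this plot is steeper than 45°. Theorem 1 predicts this tendency, although it does not promise it in every sample.

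The widest gap among the raw roots, from .550 to .473, has probability .20 and is compatible with a tie. Suppose we accept a gap only when $\pi_i\le\alpha/(p-1)$. By Theorem 2, the chance of separating any pair of tied population roots is then at most $\alpha$, whatever the group means. At $\alpha=.05$ only the first gap in these data is accepted.

These results have limits. Normal errors with a common covariance matrix are used throughout. The probabilities $\pi_i$ are conservative when the tied roots are small, and failure to accept a gap does not establish a tie. We have shown that the Wilks scale is the boundary case within the power family, but we have not determined all the scales on which Theorem 1 holds.

Within these limits, the null plotting points remain informative after the null hypothesis has been rejected, since their spacings set a floor for the plot under every alternative.
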